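\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}

\thispagestyle{empty}
\begin{center}
{\LARGE \textbf{Extrapolating Multivariate Discrete Extremes}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}\small
We determine how much is lost by rounding when joint tail probabilities are extrapolated from $n$ observations of a vector of $d\geq2$ counts. For margins with geometric tails, the minimax relative error down to probability $p\leq 1/n$ has the exact order
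$\min\{1,(\log\frac1{np}+\log\log n)/\log n\}^{1/(d-1)}$,
whereas unrounded data allow a power of $n$. Uniformly consistent extrapolation is thus possible if and only if $p=n^{-1-o(1)}$, and no finite order of smoothness of the dependence moves this limit. For discrete generalized Pareto margins with positive shape we find the minimax exponent, and the shape below which rounding costs a power of $n$. We also find the exact range of extrapolation for negative binomial and bivariate Poisson margins.
\end{quote}

\section{Introduction}\label{sec:intro}

A central task of extreme value analysis is to estimate the probability of events beyond the range of the data. For integer-valued data, \citet{HDS} proposed to regard the observation $X$ as the integer part of a variable $Y$ in a maximum domain of attraction. This covers the geometric, negative binomial and Poisson distributions \citep{Shimura}, which are not themselves in any such domain \citep{Anderson}. Exceedances of $X$ are then modeled by the discrete generalized Pareto distribution (D-GPD), which gives probability $(1+\xi k/\sigma)^{-1/\xi}$ to $\{k,k+1,\ldots\}$ and is geometric when $\xi=0$. In their simulations, rare event probabilities were estimated from $X$ almost as accurately as from $Y$. We ask whether this remains true for a vector of counts. We show that in general it does not, and we compute the loss.

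Let $X$ take values in $\N_0^d$, $d\geq2$, with each margin charging every non-negative integer. From $n$ independent copies of $X$ we wish to estimate
\[
Q(x)=P(X\not<x)=P(X_j\geq x_j\text{ for some }j),\qquad x\in\N_0^d .
\]
We describe the margins by the functions $t_j(k)=-\log P(X_j\geq k)$ and write $t(x)=(t_j(x_j))_j$. If $X=\lfloor Y\rfloor$ and $Y$ has continuous margins, transforming these to standard exponential margins gives a vector $Z$ such that
\[
X_j=\max\{k:t_j(k)\leq Z_j\}.
\]
A model for $X$ is therefore a pair consisting of $t$ and the law of $Z$. Throughout, $|z|$ is the maximum norm, $z_+$ is the componentwise positive part, and a scalar added to a vector is added to every coordinate.

The vector $Y$ is in a multivariate maximum domain of attraction when its margins are in univariate ones and
\begin{equation}\label{eq:mda}
P(Z\not<z)\sim V(z):=\nu\{y:y\not<z\}\qquad\text{as }\min z\to\infty,
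\end{equation}
where $\nu$ is an exponent measure: a measure on $[-\infty,\infty)^d$ with $\nu(B+r)=e^{-r}\nu(B)$ and $\nu\{y_j\geq0\}=1$ \citep[Chapter 6]{dHF}. By homogeneity and monotonicity,
\begin{equation}\label{eq:V}
V(z+r)=e^{-r}V(z),\qquad 1\leq e^{\min z}V(z)\leq d,\qquad e^{-|w|}\leq\frac{V(z+w)}{V(z)}\leq e^{|w|}.
\end{equation}
To discuss rates we quantify \eqref{eq:mda}. Let $\cF$ be the set of bounded measurable functions with $f(z)=f(z_+)$ and $f(0)=0$. Fix $\rho>0$, an integer $s\geq1$, and a constant $K\geq2$ that is sufficiently large in terms of $d,\rho,s$. We say that $Z\in\cZ_s$ if $Z$ has standard exponential margins and, for some exponent measure $\nu$,
\begin{align}
\Bigl|e^rEf(Z-r)-\int f\,d\nu\Bigr|&\leq Ke^{-\rho r}\sup|f|, && f\in\cF,\ r\geq0,\label{eq:second}\\
\Bigl|\sum_{k=0}^s(-1)^k\binom sk V(z-kw)\Bigr|&\leq K|w|^sV(z), && z\in\R^d,\ |w|\leq1.\label{eq:smooth}
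\end{align}
Condition \eqref{eq:second} says that the excesses of $Z$ approach those of a multivariate generalized Pareto distribution \citep{RT} at a rate that is a power of the exceedance probability. Condition \eqref{eq:smooth} holds automatically when $s=1$, by \eqref{eq:V}. Thus $\cZ_1$ allows every form of extremal dependence, and larger values of $s$ impose smoothness.

We call $E\min\{|\hat Q/Q(x)-1|,1\}$ the error of an estimator $\hat Q$. For a family $\mathcal T$ of margins, the minimax error down to probability $p$ is
\[
R_n(p;\mathcal T)=\sup_{x\in\N_0^d}\ \inf_{\hat Q}\ \sup_{t\in\mathcal T,\ Z\in\cZ_s:\ Q(x)\geq p}E\min\Bigl\{\Bigl|\frac{\hat Q}{Q(x)}-1\Bigr|,1\Bigr\}.
\]
We write $R_n(p;t)$ when $\mathcal T=\{t\}$, that is, when the margins are known.

If $Z$ were observed, one would translate the event along the diagonal until it contains enough observations, and then use the first identity in \eqref{eq:V}. This is the method of \citet{dHS}; see also \citet{DdH}. With known margins its error is $O(n^{-\rho/(1+2\rho)})$ for every $x$, however remote. With counts, one can only move from $x$ to another lattice point. Write $z^\circ=(z_2-z_1,\ldots,z_d-z_1)$, and define the \emph{level} and the \emph{phase} of $x$ by
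\[
\ell(x)=\min t(x),\qquad \theta(x)=t(x)^\circ .
\]
Homogeneity links points with the same phase. For geometric margins, only $O(\log n)$ phases in any bounded set occur within the range of the data, and the phase of the target need not be close to any of them.

Earlier work on multivariate discrete extremes has concentrated on limit laws and models. Maxima and exceedances are studied by \citet{CP}, \citet{FGN} and \citet{Feidt}, and \citet{AKN} construct and fit a multivariate D-GPD. It is well known that the copula of a discrete vector is not unique \citep{GN}, and finitely many values do not in general determine a stable tail dependence function (see \citealp{HRBS}, for the H\"usler--Reiss case). \citet{MO} prove that the missing mass cannot be learned in relative error without assumptions, by perturbing a univariate geometric law. Our lower bounds hold even when the margins are known exactly. For continuous data, optimal rates for estimating extremal dependence go back to \citet{DH}. We know of no corresponding result for counts.

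In Section~\ref{sec:theory} we treat the two cases of the D-GPD. Let $\cG$ be the family of margins with geometric tails, in the sense that
\[
|t_j(k)-k/\sigma_j-\mu_j|\leq Ke^{-k/K}\quad\text{for all $k$, for some }\sigma_j\in[1/K,K],\ |\mu_j|\leq K.
\]
Our main result, Theorem~\ref{thm:main}, states that
\[
R_n(p;\cG)\asymp\min\Bigl\{1,\frac{\log(1/np)+\log\log n}{\log n}\Bigr\}^{s/(d-1)},\qquad 0<p\leq1/n .
\]
The optimal estimator translates the event by a lattice vector supplied by Dirichlet's approximation theorem. For a known common D-GPD margin with $\xi>0$ and $s=1$, Theorem~\ref{thm:heavy} gives the rate $n^{-\min\{\xi,\rho/(1+2\rho)\}}$ up to a power of $\log n$.

In Section~\ref{sec:common} we consider particular distributions. For fixed geometric margins, the extremal dependence is identifiable if and only if the scales $\sigma_j$ are linearly independent over $\mathbb Q$, while a polynomial rate for all events is attainable if and only if their ratios are all rational. Uniformly consistent extrapolation is possible exactly when $\log(1/np)=o(\log n)$ for negative binomial margins, and exactly when $\log(1/np)=o(\log n/\log\log n)$ for two Poisson margins.

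\section{Theoretical Results}\label{sec:theory}

We use the abbreviations
\[
m=d-1,\qquad L=\log n,\qquad T=\log(1/p),\qquad D=T-L+\log L,
\]
and take $n$ large. The letters $c,C$ denote positive constants that may change from line to line. They depend on $d,\rho,s,K$ and, in statements about one fixed $t$, on that $t$. Those in Lemmas~\ref{le:construct} and~\ref{le:lower} do not depend on $t$.

Let $Q_n(y)$ be the empirical frequency of $\{X\not<y\}$. Since $1\leq e^{\ell(y)}Q(y)\leq d$, its error as an estimator of $Q(y)$ is at most $(e^{\ell(y)}/n)^{1/2}$. Taking $r=\ell(y)$ and an indicator function in \eqref{eq:second} gives
\begin{equation}\label{eq:basic}
\Bigl|\frac{Q(y)}{V(t(y))}-1\Bigr|\leq Ke^{-\rho\ell(y)},\qquad
E\Bigl|\frac{Q_n(y)}{V(t(y))}-1\Bigr|\leq C\bigl\{e^{-\rho\ell(y)}+(e^{\ell(y)}/n)^{1/2}\bigr\}.
\end{equation}
Hence, by \eqref{eq:V}, if $\ell(y)\leq\ell(x)$, the estimator $e^{t_1(y_1)-t_1(x_1)}Q_n(y)$ of $Q(x)$ has error at most
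\begin{equation}\label{eq:shift}
C\bigl\{|\theta(x)-\theta(y)|+e^{-\rho\ell(y)}+(e^{\ell(y)}/n)^{1/2}\bigr\}.
\end{equation}

We first note that consistency alone is never an obstacle when the margins are fixed and known. The limits found below concern rates, and uniformity over the margins.

\begin{proposition}\label{pro:consistent}
For every fixed $t$ there are estimators whose error tends to $0$, uniformly in $x$, whenever \eqref{eq:mda} holds. Moreover, $R_n(0;t)\to0$.
\end{proposition}

\begin{proof}
Let $u(x)=(e^{\ell(x)-t_j(x_j)})_j\in(0,1]^d$. Then $e^{\ell(x)}V(t(x))=V(-\log u(x))\geq1$, and $u\mapsto V(-\log u)$ is Lipschitz with constant $d$ because $\nu\{y_j\geq-\log u_j\}=u_j$. For each $i\in\N$ the bounded set $\{u(x):\ell(x)\geq i\}$ has a finite $1/i$-net $\{u(y):y\in F_i\}$ with $\ell\geq i$ on $F_i$. Let $i=i_n\to\infty$ so slowly that $\ell\leq L/2$ on $F_i$. If $\ell(x)<i$, use $Q_n(x)$. Otherwise use $e^{\ell(y)-\ell(x)}Q_n(y)$, where $y\in F_i$ and $|u(y)-u(x)|\leq1/i$. The error is at most a constant times
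\[
1/i+n^{-1/4}+\sup_{\min z\geq i}|P(Z\not<z)/V(z)-1|.
\]
This tends to $0$ under \eqref{eq:mda}, and does so uniformly over $\cZ_s$.
\end{proof}

All our lower bounds come from one construction, which changes the distribution function of $Z$ only in a thin tube parallel to the diagonal. Fix smooth functions $\varphi:\R^m\to[0,1]$ and $\chi:\R\to[0,1]$ such that $\varphi(0)=1$, $\varphi$ is supported in $\{|\theta|<1\}$, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. For $|\theta_0|\leq1$, $0<\delta\leq1/2$, $\epsilon>0$ and $a\geq4$, let
\[
G(z)=\epsilon e^{-z_1}\varphi\Bigl(\frac{z^\circ-\theta_0}{\delta}\Bigr),\qquad G_a(z)=G(z)\chi(z_1-a),
\]
and put $g=\partial_1\cdots\partial_dG$ and $g_a=\partial_1\cdots\partial_dG_a$. Then $g_a$ vanishes for $z_1\leq a$, and
\begin{equation}\label{eq:g}
|g(z)|+|g_a(z)|\leq C\epsilon\delta^{-d}e^{-z_1}1_{\{|z^\circ-\theta_0|<\delta\}}.
\end{equation}

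\begin{lemma}\label{le:construct}
There is $c_0>0$ such that, if $\epsilon\leq c_0\delta^se^{-\rho(a-4)}$, then $\cZ_s$ contains laws $P_0$ and $P_1=P_0+g_a(z)\,dz$ with
\[
P_0(Z\not<z)-P_1(Z\not<z)=G_a(z),\qquad V_0-V_1=G,
\]
and $P_0(dz)\geq ce^{-z_1}dz$ on $\{z_1\geq3,\ |z^\circ|\leq2\}$. For both laws the left side of \eqref{eq:second} vanishes when $r\geq\max\{a+3,\log2d\}$.
\end{lemma}

\begin{proof}
Let $\psi:\R^m\to[0,1]$ be smooth, equal to $1$ for $|\theta|\leq2$ and to $0$ for $|\theta|\geq3$. Put
\[
h(\theta)=c_1\bigl\{\psi(\theta)+\delta^{s-d}\psi\bigl((\theta-\theta_0)/\delta\bigr)\bigr\}.
\]
This function is supported in $\{|\theta|\leq3\}$. Its derivatives of order $k\leq s-1$ have $L^1$ norm at most $Cc_1(1+\delta^{s-1-k})\leq Cc_1$. Index the coordinates of $\theta$ by $2,\ldots,d$, set $\theta_1=0$, and choose $c_1=c_1(d)$ so that $b_j=\int e^{\theta_j}h(\theta)\,d\theta\leq1/2$ for all $j$.

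The measure $e^{-z_1}h(z^\circ)1_{\{z_1\geq3\}}dz$ lives on $[0,\infty)^d$. Its $j$th marginal density is at most $b_je^{-y}$, with equality for $y\geq6$. Subtracting this margin from the standard exponential law leaves a positive measure $\eta_j$, whose mass $M\geq1/2$ does not depend on $j$. Couple the laws $\eta_j/M$ by evaluating their quantile functions at $U+j/d$ modulo $1$, where $U$ is uniform. At most one coordinate then exceeds $\log2d$. Adding $M$ times this coupling to the measure above defines $P_0$, which has standard exponential margins.

Let $\nu_0$ be the sum of $e^{-z_1}h(z^\circ)dz$ and of the measures $(1-b_j)e^{-z_j}dz_j$ on the lines where all other coordinates equal $-\infty$. This is an exponent measure. The left side of \eqref{eq:second} vanishes for $r\geq\max\{6,\log2d\}$ and is always at most $2d\sup|f|$. Further,
\[
V_0(z)=e^{-z_1}\int\Lambda(\theta-z^\circ)h(\theta)\,d\theta+\sum_j(1-b_j)e^{-z_j},\qquad
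\Lambda(\theta)=\max\{1,e^{\theta_2},\ldots,e^{\theta_d}\}.
\]
The function $\Lambda$ is locally Lipschitz, with first derivatives bounded by $\Lambda$. When differentiating the integral, we put one derivative on $\Lambda$ and the others on $h$. It follows that all derivatives of $V_0$ of order at most $s$ are bounded by $Ce^{-\min z}$. This implies \eqref{eq:smooth}, so $P_0\in\cZ_s$.

By \eqref{eq:g}, both $|g|$ and $|g_a|$ are at most $e^{-z_1}h(z^\circ)$ when $c_0$ is small. Hence $P_1$ and $\nu_1=\nu_0+g(z)\,dz$ are positive measures. We have $\int_{y<z}g_a(y)\,dy=G_a(z)$, which tends to $0$ as $\max z\to\infty$. Thus $P_1$ is a probability measure with the same margins as $P_0$.

The function $g$ satisfies $g(z+r)=e^{-r}g(z)$ and equals $g_a$ on $\{\max z\geq a+3\}$. Therefore $V_1=V_0-G$, first for $\min z\geq a+3$ and then everywhere by homogeneity, and $\nu_1$ is an exponent measure. The perturbation contributes nothing to the left side of \eqref{eq:second} for $r\geq a+3$. For smaller $r$ it contributes at most $C\epsilon\delta^{-1}\sup|f|\leq Ce^{-\rho r}\sup|f|$. Finally, the derivatives of $G$ of order at most $s$ are bounded by $C\epsilon\delta^{-s}e^{-\min z}$. So $P_1\in\cZ_s$.
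\end{proof}

The tube is hard to detect if it misses the lattice points within the range of the data.

\begin{lemma}\label{le:lower}
Let $|\theta(x)|\leq1$, $t_1(x_1)\geq5$ and $p\leq e^{-t_1(x_1)}$.
\begin{enumerate}
\item[(a)] Suppose that $0<\delta\leq1/2$, $r\geq5$, and $|\theta(y)-\theta(x)|\geq\delta$ for all $y\in\N_0^d$ with $4<t_1(y_1)<r$. Then $R_n(p;t)\geq c\,\delta^s\min\{1,e^r/n\}$.
\item[(b)] If, in addition, all increments of all the $t_j$ are at least $1/4$, then $R_n(p;t)\geq c\min\{\delta^s,(e^r/n)^{1/2}\}$.
\item[(c)] If $t_1(x_1)\geq5+L/(1+2\rho)$, then $R_n(p;t)\geq cn^{-\rho/(1+2\rho)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{le:construct} with $\theta_0=\theta(x)$ and $a\leq t_1(x_1)-1$. The two values of $Q(x)$ lie between $p$ and $de^{1-t_1(x_1)}$, and they differ by $\epsilon e^{-t_1(x_1)}$. The two truncated relative errors of any number $\hat Q$ therefore add up to at least $c\epsilon$. By Le Cam's two-point argument \citep[Chapter 2]{Tsybakov}, $R_n(p;t)\geq c\epsilon$ provided the two laws of the sample are within $1/2$ in total variation. This holds if the two laws of $X$ have total variation distance, or $\chi^2$ divergence, at most $1/(8n)$.

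Let $B_y=\prod_j[t_j(y_j),t_j(y_j+1))$, so that $\{X=y\}=\{Z\in B_y\}$. The difference $P_1(B_y)-P_0(B_y)$ is an alternating sum of the values of $G_a$ at the $2^d$ corners of $B_y$.

For (a), take $a=4$. By assumption $G_4$ and $G_{r-1}$ agree at every point $t(y)$. The total variation distance between the laws of $X$ is thus at most $\int|g_{r-1}|\leq C\epsilon\delta^{-1}e^{-r}$. We may take $\epsilon=c\delta^s\min\{1,e^r/n\}$.

For (b), again take $a=4$, and let $\Gamma=\{y:G_4(t(y))\neq0\}$. Every $y\in\Gamma$ has $t_1(y_1)\geq r$ and $|\theta(y)|\leq3/2$, and each value of $y_1$ occurs at most $C$ times in $\Gamma$. A cell with corner $t(y)$, $y\in\Gamma$, contains a cube of side $1/4$ with that corner, so its $P_0$-probability is at least $ce^{-t_1(y_1)}$. By the Cauchy--Schwarz inequality, the $\chi^2$ divergence between the laws of $X$ is at most
\[
C\sum_{y\in\Gamma}G_4(t(y))^2e^{t_1(y_1)}\leq C\epsilon^2\sum_{y\in\Gamma}e^{-t_1(y_1)}\leq C\epsilon^2e^{-r}.
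\]
We may take $\epsilon=c\min\{\delta^s,(e^r/n)^{1/2}\}$.

For (c), take $\delta=1/2$, $a=4+L/(1+2\rho)$ and $\epsilon=cn^{-\rho/(1+2\rho)}$. Even between the laws of $Z$, the $\chi^2$ divergence is at most $C\int g_a^2e^{z_1}dz\leq C\epsilon^2e^{-a}\leq1/(8n)$.
\end{proof}

Part (c) is the familiar bound for continuous data; compare \citet{DH}. Parts (a) and (b) are caused by rounding. We can now prove the main result.

\begin{theorem}\label{thm:main}
For all large $n$ and all $0<p\leq1/n$,
\[
c\,\min\{1,D/L\}^{s/(d-1)}\leq R_n(p;\cG)\leq C\min\{1,D/L\}^{s/(d-1)} .
\]
In particular, for $p_n\leq1/n$, we have $R_n(p_n;\cG)\to0$ if and only if $p_n=n^{-1-o(1)}$. The lower bound already holds for known, exactly geometric margins, depending on $n$ and $p$, and for laws of $Z$ whose excesses are exactly generalized Pareto above a fixed threshold.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Since $R_n$ is monotone in $p$, we may assume that $T\leq2L$. Put
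\[
A=\frac{D}{2m},\qquad M=\Bigl(\frac{2L}{A}\Bigr)^{1/m},\qquad \alpha_j=\frac1{2AM^j},\quad j=1,\ldots,m.
\]
Let $t_j(k)=k/\sigma_j$, where $\sigma_1=1$ and $\sigma_{j+1}=1+\alpha_j\leq2$. Let $x_1=\lfloor T\rfloor$ and let $x_j$ be an integer nearest to $\sigma_jx_1$, so that $|\theta(x)|\leq1/2$. Set $r=x_1-A$.

If $y_1<r$, then $q=x_1-y_1$ lies in $[A,2L]$, and hence in $[AM^{j-1},AM^j]$ for some $j\leq m$. For this $j$ we have $1/(2M)\leq q\alpha_j\leq1/2$. Since
\[
\sigma_{j+1}\{\theta_{j+1}(x)-\theta_{j+1}(y)\}\equiv-q\alpha_j\pmod 1,
\]
it follows that $|\theta(x)-\theta(y)|\geq\delta:=1/(4M)$. Moreover, $D\leq(1+T-L)\sqrt L$, so
\[
\delta^{2s}\leq(D/L)^{1/m}\leq2e^{(T-L)/2}L^{-1/(2m)}\leq2e^{T-L-A}\leq2e\cdot e^r/n .
\]
Lemma~\ref{le:lower}(b) gives $R_n(p;t)\geq c\delta^s\geq c(D/L)^{s/m}$. The two laws used have $a=4$, which proves the last assertion of the theorem.

\emph{Upper bound.} The error never exceeds $1$, so we may assume that $D/L$ is smaller than any given constant. Split the sample into two halves. With $u=\lfloor L/(2K)\rfloor$, estimate $1/\sigma_j$ from the first half by the logarithm of the ratio of the frequencies of $\{X_j\geq u\}$ and $\{X_j\geq u+1\}$, truncated to $[1/K,K]$ and set to $1$ if undefined. Both events have probability at least $cn^{-1/2}$. By Chebyshev's inequality and the definition of $\cG$, we have $|\hat\sigma-\sigma|\leq n^{-c}$ outside an event of probability $n^{-c}$. We condition on a first half for which this holds, and compute $Q_n$ from the second half.

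Let now $A=\lceil2sKD\rceil$ and $N=\lfloor L/(2sKA)\rfloor\asymp L/D$. Dirichlet's theorem \citep[Chapter I]{Cassels} states that for every $\alpha\in\R^m$ there is an integer $1\leq q\leq N$ such that $q\alpha$ is within $N^{-1/m}$ of $\mathbb Z^m$. Apply it to $\alpha=(A\hat\sigma_j/\hat\sigma_1)_{j\geq2}$. Put $\tau=qA/\hat\sigma_1$, let $v_j$ be an integer nearest to $\tau\hat\sigma_j$, and let $w_j=v_j/\sigma_j-\tau$. Then
\begin{equation}\label{eq:w}
2sD\leq\tau\leq\frac L{2s},\qquad |w|\leq KN^{-1/m}+CLn^{-c}\leq C(D/L)^{1/m}\leq1 .
\end{equation}
If $\min_jx_j/\hat\sigma_j\leq3L/4$, use $Q_n(x)$, whose error is $O(n^{-c})$. Otherwise use
\begin{equation}\label{eq:estimator}
\hat Q=\sum_{k=1}^s(-1)^{k+1}\binom sk e^{-k\tau}Q_n(x-kv).
\end{equation}
In this case $(x_j-kv_j)/\hat\sigma_j\geq L/5$ for all $j$ and $0\leq k\leq s$. With $z=(x_j/\sigma_j+\mu_j)_j$ we therefore have
\[
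t(x-kv)=z-k\tau-kw+O(n^{-c}),\qquad\ell(x-kv)\geq L/6 .
\]
The condition $Q(x)\geq p$ gives $\ell(x)\leq T+\log d$. So for $k\geq1$,
\[
\ell(x-kv)\leq T-2sD+C\leq L-2s\log L+C .
\]
By \eqref{eq:V} and \eqref{eq:basic}, $Q(x)=V(z)\{1+O(n^{-c})\}$ and
\[
E\bigl|e^{-k\tau}Q_n(x-kv)-V(z-kw)\bigr|\leq CL^{-s}V(z),\qquad k=1,\ldots,s.
\]
By \eqref{eq:smooth}, the error of $\hat Q$ is at most $C(|w|^s+L^{-s})$. By \eqref{eq:w}, this is at most $C(D/L)^{s/m}$.
\end{proof}

For $s=1$, the estimator \eqref{eq:estimator} is that of \citet{dHS}, with a translation chosen to fit the lattice. The weights for $s>1$ are those of classical polynomial extrapolation. Note that the least favorable scales all tend to $1$. The difficulty thus arises for counts with similar, but not identical, margins.

We turn to $\xi>0$, where the lattice becomes finer as the level increases. The condition
\begin{equation}\label{eq:mesh}
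t_j(k+1)-t_j(k)\leq Ce^{-\xi t_j(k+1)}\qquad\text{for all }j,k
\end{equation}
holds for D-GPD margins with shapes at least $\xi$, and likewise for the generalized Zipf margins of \citet{HDS}. Rounding the translated event at a single level $r$ gives an error bound containing $e^{-\xi r}+(e^r/n)^{1/2}$, which is at best of order $n^{-\xi/(1+2\xi)}$. One can do better by estimating the rounding error itself at a higher level, and repeating. The resulting telescoping sum is in the spirit of multilevel Monte Carlo \citep{Giles}.

\begin{theorem}\label{thm:heavy}
Let $s=1$, $\xi>0$ and $\beta=\min\{\xi,\rho/(1+2\rho)\}$. If $t$ satisfies \eqref{eq:mesh}, then $R_n(0;t)\leq n^{-\beta}L^C$. If all margins are the same D-GPD with shape $\xi$, then
\[
cn^{-\beta}\leq R_n(p;t)\leq n^{-\beta}L^C,\qquad 0\leq p\leq1/n .
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Note that $\beta<1/2$, and put $r_i=\{1-(2\beta)^{i+1}\}L$ for $i\geq-1$. Then $e^{-\rho r_i}\leq n^{-\beta}$ for $i\geq0$. If $\ell(x)\leq r_0$, the error of $Q_n(x)$ is at most $n^{-\beta}$. Otherwise, by \eqref{eq:V} and \eqref{eq:basic}, it suffices to estimate $V(z^*)\in[1,d]$, where $z^*=t(x)-\ell(x)$.

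We use two operators on $\cF$. The first smooths along the diagonal:
\[
Sf(z)=\int_0^1f(z-a)e^a\,da .
\]
By homogeneity, $\int Sf\,d\nu=\int f\,d\nu$. The second rounds at level $r\geq0$. For $y\geq-r$ let $\pi_j(y)=(t_j(k)-r)_+$, where $t_j(k)\leq y+r<t_j(k+1)$, and let $\pi_j(y)=0$ for $y<-r$. Put
\[
U_rf(z)=f(\pi_1(z_1),\ldots,\pi_d(z_d)).
\]
Then $U_rf\in\cF$, and $U_rf(Z-r)=f(t(X)-r)$ is observable.

By \eqref{eq:mesh}, $0\leq y_+-\pi_j(y)\leq Ce^{-\xi r}$. Since $\pi_j$ is nondecreasing, for $y'<y$ we have
\[
\int_0^1|\pi_j(y-a)-\pi_j(y'-a)|\,da=\int_{y'}^y\{\pi_j(u)-\pi_j(u-1)\}\,du\leq C(y-y').
\]
Consequently, for Lipschitz $f\in\cF$,
\begin{equation}\label{eq:lip}
\sup|f-U_rf|\leq Ce^{-\xi r}\Lip f,\qquad \Lip(Sf)+\Lip(SU_rf)\leq C\Lip f .
\end{equation}

Let $f_0$ be the image under $S$ of the indicator of $\{\max(z-z^*)>0\}$. It is bounded by $e$, it is Lipschitz with constant $e$, and $\int f_0\,d\nu=V(z^*)$. Define $f_{i+1}=S(f_i-U_{r_i}f_i)$. By \eqref{eq:lip} and induction, $\Lip f_i\leq C^{i+1}$ and $\sup|f_i|\leq C^{i+1}e^{-\beta r_{i-1}}$. For every $J$,
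\[
V(z^*)=\sum_{i=0}^J\int U_{r_i}f_i\,d\nu+\int f_{J+1}\,d\nu .
\]
Estimate the $i$th term of the sum by the sample mean of $e^{r_i}f_i(t(X)-r_i)$. By \eqref{eq:second} the bias is at most $KC^{i+1}n^{-\beta}$. The summand vanishes unless $\max Z>r_i$, so the standard deviation is at most
\[
\sup|f_i|\,(de^{r_i}/n)^{1/2}\leq\sqrt d\,C^{i+1}e^{-\beta r_{i-1}+(r_i-L)/2}=\sqrt d\,C^{i+1}n^{-\beta}.
\]
Take the least $J$ with $r_J\geq L-1$, so that $J=O(\log L)$. The omitted integral is at most $d\sup|f_{J+1}|\leq deC^{J+2}n^{-\beta}$ in absolute value. Summing these bounds gives $n^{-\beta}L^C$.

\emph{Lower bound.} Here $t_j(k)=\xi^{-1}\log(1+\xi k/\sigma)$. The increments $\Delta(k)=t_1(k+1)-t_1(k)$ decrease, and $\Delta(k)\sim1/(\xi k)$. Let $k\asymp n^\xi$ be the largest integer with $t_1(k)\leq L$, and let $x=(k,k+1,k,\ldots,k)$. Then $\theta_2(x)=\Delta(k)$. If $y_1<\lfloor k/3\rfloor$, then either $\theta_2(y)\leq0$ or $\theta_2(y)\geq\Delta(y_1)\geq2\Delta(k)$. Lemma~\ref{le:lower}(a), with $\delta=\Delta(k)$ and $r=t_1(\lfloor k/3\rfloor)=L-O(1)$, gives $R_n(p;t)\geq cn^{-\xi}$. Lemma~\ref{le:lower}(c) gives $R_n(p;t)\geq cn^{-\rho/(1+2\rho)}$.
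\end{proof}

For unrestricted dependence there are thus three regimes. If $\xi\geq\rho/(1+2\rho)$, rounding does not change the exponent of the rate. If $0<\xi<\rho/(1+2\rho)$, it costs a power of $n$, although the margins are in the classical domain of attraction. If $\xi=0$, no power of $n$ can be guaranteed over the family of margins.

\section{Results for Common Count Distributions}\label{sec:common}

We now examine the three light-tailed families that motivate the discrete theory. Throughout this section $s=1$.

\subsection{Geometric Margins}

For a fixed vector of scales, what can be learned depends on its arithmetic.

\begin{theorem}\label{thm:arith}
Let $t_j(k)=k/\sigma_j$, and let $d_\sigma$ be the dimension of the span of $\sigma_1,\ldots,\sigma_d$ over $\mathbb Q$.
\begin{enumerate}
\item[(a)] The law of $X$ determines $V$, for all $Z\in\cZ_1$, if and only if $d_\sigma=d$.
\item[(b)] If $d_\sigma=1$, then $R_n(0;t)\asymp n^{-\rho/(1+2\rho)}$.
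\item[(c)] If $d_\sigma\geq2$, then $R_n(0;t)\geq cL^{-1/(d_\sigma-1)}$. For almost every $\sigma$, $R_n(0;t)=L^{-1/(d-1)+o(1)}$.
\item[(d)] For every $0<\epsilon\leq1$ and every positive sequence $a_n\to0$, there is a $\sigma$ such that $R_n(n^{-1-\epsilon};t)\geq a_n$ for infinitely many $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\alpha=(\sigma_j/\sigma_1)_{j\geq2}$, so that $\sigma_j\theta_j(x)=x_j-\alpha_jx_1$. By Kronecker's theorem \citep[Chapter III]{Cassels}, the closure of $\{q\alpha:q\geq q_0\}$ in $\R^m/\mathbb Z^m$ is a subgroup $H$ of dimension $d_\sigma-1$ that does not depend on $q_0$. Let $\Theta=\{\theta:(\sigma_j\theta_j)_{j\geq2}\bmod1\in H\}$. This is a closed subgroup of $\R^m$ of the same dimension. It contains all phases, and each of its points is a limit of phases $\theta(x)$ with $x_1\to\infty$.

(a) If $d_\sigma=d$, then $\Theta=\R^m$. Along the sequences just described, $e^{t_1(x_1)}Q(x)\to V(0,\theta)$, and these values determine $V$. If $d_\sigma<d$, then $\Theta$ is nowhere dense. Choose $\theta_0$ and $\delta$ in Lemma~\ref{le:construct} so that $\{|\theta-\theta_0|<\delta\}$ misses $\Theta$. Then $G_4$ vanishes at all points $t(y)$, so $P_0$ and $P_1$ give the same law of $X$, although $V_0\neq V_1$.

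(b) There is $\tau>0$ such that $\tau\sigma\in\N^d$. Subtracting this vector lowers the level by $\tau$ and preserves the phase. If $\ell(x)\leq L/(1+2\rho)$, use $Q_n(x)$. Otherwise lower the level to within $\tau$ of this value and use \eqref{eq:shift}. The lower bound is Lemma~\ref{le:lower}(c), with $x$ a large multiple of $\tau\sigma$.

(c) There are at most $CL$ points $y$ with $t_1(y_1)<L$ and $|\theta(y)|\leq2$, and $\Theta$ contains a linear subspace of dimension $d_\sigma-1$. Let $\delta=cL^{-1/(d_\sigma-1)}$. Comparing volumes in that subspace, we find a point of it with norm at most $1/2$ and at distance at least $2\delta$ from all these phases. Choose $x$ with $x_1$ large and with phase within $\delta$ of this point, and apply Lemma~\ref{le:lower}(a) with $r=L$.

For almost every $\alpha$ we have $d_\sigma=d$, and the discrepancy of $\alpha,2\alpha,\ldots,N\alpha$ modulo $1$ is $O(N^{-1+\epsilon})$ for every $\epsilon>0$ \citep{Schmidt}. Any $N$ consecutive multiples of $\alpha$ are then $N^{-1/m+o(1)}$-dense in the torus. If $\ell(x)\leq L/2$, use $Q_n(x)$. Otherwise the integers $q$ with $L/4\leq\ell(x)-q/\sigma_1\leq L/3$ include one for which $q(1,\alpha)$ is within $L^{-1/m+o(1)}$ of some $v\in\mathbb Z^d$. Apply \eqref{eq:shift} with $y=x-v$.

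(d) Take $\sigma=(1,\alpha,1,\ldots,1)$ with $\alpha\in(1,2)$. Let $O_n$ be the open set of those $\alpha$ for which $q\alpha$ is at distance more than $\sqrt{a_n}$ from $\mathbb Z$ for all integers $q\in[\epsilon L/2,2L]$. If $i/j\in(1,2)$ is rational and $\alpha=i/j+1/(4jL)$, these distances are at least $\epsilon/(8j)$, so $\alpha\in O_n$ for large $n$. Hence every union $\bigcup_{n\geq n_0}O_n$ is open and dense. By Baire's theorem, some $\alpha$ lies in infinitely many $O_n$. For these $n$, apply Lemma~\ref{le:lower}(a) with $x_1=\lfloor(1+\epsilon)L\rfloor$, $x_j$ nearest to $\sigma_jx_1$, $r=L$ and $\delta=\sqrt{a_n}/2$. It gives $R_n(n^{-1-\epsilon};t)\geq c\sqrt{a_n}$, which eventually exceeds $a_n$.
\end{proof}

Identifiability and a polynomial rate for all events therefore never hold together. Part (d) shows that the limit $p=n^{-1-o(1)}$ also matters for fixed margins. At $p=1/n$ the rate of Theorem~\ref{thm:main} holds throughout $\cG$, whereas at $p=n^{-1-\epsilon}$ the convergence in Proposition~\ref{pro:consistent} can be arbitrarily slow.

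\subsection{Negative Binomial Margins}

Let $\mathcal N$ be the family of margins with $P(X_j=k)$ proportional to $e^{-k/\sigma_j}\Gamma(k+\gamma_j)/k!$, where $\sigma_j,\gamma_j\in[1/K,K]$.

\begin{proposition}\label{pro:nb}
For all large $n$ and all $0<p\leq1/n$,
\[
c\min\{1,D/L\}^{1/(d-1)}\leq R_n(p;\mathcal N)\leq C\min\{1,D/L\}^{1/d}.
\]
Hence, for $p_n\leq1/n$, we have $R_n(p_n;\mathcal N)\to0$ if and only if $p_n=n^{-1-o(1)}$.
\end{proposition}

\begin{proof}
The family $\mathcal N$ contains the geometric margins used in Theorem~\ref{thm:main}, which gives the lower bound. For the upper bound, the ratio $P(X_j\geq k+1)/P(X_j\geq k)$ is a weighted average of the numbers $e^{-1/\sigma_j}(i+\gamma_j)/(i+1)$, $i\geq k$. Thus
\[
t_j(k+1)-t_j(k)=1/\sigma_j+O(1/(k+1)).
\]
We follow the proof of Theorem~\ref{thm:main} with $s=1$ and two changes. First, $\hat\sigma_j$ is obtained from the ratio of the sample mean to the sample variance, which estimates $1-e^{-1/\sigma_j}$; again $|\hat\sigma-\sigma|\leq n^{-c}$ outside an event of probability $n^{-c}$. Second, we take $N=\lfloor(L/D)^{m/d}\rfloor$, which is smaller than the previous $N$ when $D/L$ is small.

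Whenever the translation is used, $|v|\leq CND$ and $x_j-v_j\geq cL$. Therefore
\[
t(x)-t(x-v)=\tau+O(N^{-1/m}+ND/L)=\tau+O\bigl((D/L)^{1/d}\bigr).
\]
As before, $L/6\leq\ell(x-v)\leq L-2\log L+C$. The claim follows from \eqref{eq:V} and \eqref{eq:basic}.
\end{proof}

\subsection{Poisson Margins}

Let $\mathcal P$ be the family of Poisson margins with means $\lambda_j\in[1/K,K]$. Here the lattice becomes coarser as the level increases, and the range of extrapolation is shorter.

\begin{theorem}\label{thm:poisson}
Let $0<p_n\leq1/n$. If $R_n(p_n;\mathcal P)\to0$, then
\[
\log\frac1{np_n}=o\Bigl(\frac{\log n}{\log\log n}\Bigr).
\]
For $d=2$ the converse also holds.
\end{theorem}

\begin{proof}
Put $\kappa=L/\log L$. We have
\begin{equation}\label{eq:pois}
t_j(k)=\log k!-k\log\lambda_j+\lambda_j-\zeta_j(k),\qquad \zeta_j(k)=\log\sum_{i\geq0}\frac{\lambda_j^i\,k!}{(k+i)!},
\end{equation}
where $0\leq\zeta_j(k)\leq C/k$, and $\zeta_j(k)\leq1/k$ if $\lambda_j\leq1$. In particular $t_j(k)\sim k\log k$.

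\emph{Necessity.} Suppose that the condition fails. By monotonicity we may assume that $T=L+a\kappa$ along a subsequence, with $0<a\leq1$ fixed. Let $\lambda_j=1$ for $j\neq2$, and let $x_1\sim\kappa$ be the largest integer with $t_1(x_1)\leq T$. Put
\[
b=\frac{\log x_1-1/2}{x_1-1},\qquad\lambda_2=e^{-b},\qquad x=(x_1,x_1-1,x_1,\ldots,x_1).
\]
By \eqref{eq:pois}, $\theta_2(x)\to-1/2$, and the other coordinates of $\theta(x)$ vanish. Let $A=\lfloor a\kappa/(2\log L)\rfloor$. The increments of $t_1$ near $x_1$ are asymptotic to $\log L$, so $t_1(x_1-A)\geq L$. Also $t_1(4)<4$. Hence $4<t_1(y_1)<L$ implies $5\leq y_1\leq x_1-A$.

Consider such a $y$. If $y_2\geq y_1$, then $\theta_2(y)\geq0$, because $\lambda_2<\lambda_1$. If $y_2<y_1$, then by \eqref{eq:pois},
\[
\theta_2(y)\leq t_2(y_1-1)-t_1(y_1)\leq b(y_1-1)-\log y_1+1/y_1 .
\]
The right side is convex in $y_1$. It tends to $1/5-\log5<-1$ at $y_1=5$ and to $-1/2-a/2$ at $y_1=x_1-A$. In both cases, therefore, $|\theta(y)-\theta(x)|\geq a/4$ for large $n$. Lemma~\ref{le:lower}(a) with $r=L$ gives $R_n(p_n;\mathcal P)\geq ca$ along the subsequence.

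\emph{Sufficiency for $d=2$.} Let $T-L=o(\kappa)$ and fix $0<\eta<1$. We show that the error can be made at most $C\eta$ for large $n$, uniformly in $x$ and $\lambda$. Replace the means by their averages over half of the sample, truncated to $[1/K,K]$. With probability tending to one, this changes $t_j(k)$ by $o(1)$ uniformly in $k\leq L$. A coordinate $x_j>L$ contributes only $o(p_n)$ to $Q(x)$. So we may treat the means as known.

If $|\theta(x)|>\log(1/\eta)$, then $e^{-\ell(x)}$ has error at most $\eta$. If $\ell(x)\leq L-\log L$, then $Q_n(x)$ has error $o(1)$. In the remaining case $x_1\sim\kappa$, and by \eqref{eq:shift} it suffices to find $y$ with
\begin{equation}\label{eq:goal}
cL\leq\ell(y)\leq L-\log L,\qquad|\theta(y)-\theta(x)|\leq2\eta .
\end{equation}
By symmetry we assume that $b=\log(\lambda_2/\lambda_1)\geq0$. All points used below satisfy $y_1\asymp\kappa$ and $\theta(y)=O(\log\kappa)$. For such points $y_2\sim y_1$, and \eqref{eq:pois} gives $(1+o(1))(y_2-y_1)\log\kappa=by_1+O(\log\kappa)$. Hence
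\begin{equation}\label{eq:ratio}
\log(y_2/y_1)=(1+o(1))\,b/\log\kappa+O(1/\kappa).
\end{equation}
Also by \eqref{eq:pois}, a step from $y$ to $y+(i,j)$, with $i,j=O(\log\kappa)$, changes the phase by
\begin{equation}\label{eq:step}
j\log(y_2/\lambda_2)-i\log(y_1/\lambda_1)+O\bigl((1+i^2+j^2)/\kappa\bigr).
\end{equation}
In particular, the step $(-1,-1)$ changes it by $(1+o(1))b+O(1/\kappa)$. We distinguish three cases.

If $b\leq16\log\kappa/\kappa$, start from $x$ and take $\lceil2(T-L+2\log L)/\log\kappa\rceil=o(\kappa/\log\kappa)$ steps $(-1,-1)$. Each lowers the level by $(1+o(1))\log\kappa$, and the phase changes by $o(1)$ in total. This gives \eqref{eq:goal}.

If $16\log\kappa/\kappa<b\leq\eta$, start from $y_1=\lfloor\kappa/2\rfloor$ and the largest $y_2$ with $\theta(y)\leq\theta(x)$. Then $\theta(x)-\theta(y)\leq2\log\kappa$. Each step $(-1,-1)$ raises the phase by an amount between $b/2$ and $2b$. So \eqref{eq:goal} is reached within $4\log\kappa/b\leq\kappa/4$ steps.

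If $b>\eta$, let $i$ be the largest integer with $\lambda_2e^{ib-1+\eta}\leq\kappa/2$, so that $ib=\log\kappa+O(1)$. Start from $y_1=\lfloor\lambda_2e^{ib-1+\eta}\rfloor\asymp\kappa$, and choose $y_2$ as in the previous case. By \eqref{eq:ratio} and \eqref{eq:step}, the step $(i,i+1)$ changes the phase by
\[
\log(y_2/\lambda_2)+i\log(y_2/y_1)-ib+o(1)=\eta+o(1).
\]
This remains true for $O(\log\kappa)$ steps, since they move $y_1$ by only $O(\log^2\kappa)$. So \eqref{eq:goal} is reached in this case too.
\end{proof}

Several questions remain open. We have not determined the exact exponent in Proposition~\ref{pro:nb}, the exact range for three or more Poisson margins, or whether the logarithmic factor in Theorem~\ref{thm:heavy} is needed. The upper bound in that theorem also takes the margins as known. Finally, our lower bounds do not apply within a parametric dependence model. They show that when such a model yields faster rates or a longer range for light-tailed counts, the gain comes from its assumed form between the observed phases, which the data cannot check.

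\end{document}
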